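# On the estimation of a multiplicative separable regression function under a degenerate design

Claude

*Autonomous unpublished manuscript*

**Abstract** A regression function $h(x,y)=f(x)g(y)$ can be estimated at the unidimensional rate under the mean integrated squared error (MISE) when the design density is bounded away from zero. We determine, up to a logarithmic factor, how far this assumption can be weakened when $h$ is $s$-Hölder in each variable. A reverse hypercontractive inequality for the design is necessary for the rate $n^{-2s/(2s+1)}$ and sufficient for the rate $(\ln n/n)^{2s/(2s+1)}$. An example shows that the logarithm cannot be dropped from the second statement, while a slightly stronger inequality removes it. For the Gaussian copula with correlation $\rho$, the unidimensional exponent holds if and only if $\rho^2\le 1/(4s+1)$. The threshold becomes $(2s+1)/(4s+1)$ when $|\iint h|$ is bounded below by a small constant. We compute the minimax exponent beyond both thresholds. Some designs carried by a Lebesgue null set also give the rate $n^{-2s/(2s+1)}$ on the whole square. Our estimator uses the function class, but neither the design nor the law of the noise, which only needs a finite variance.

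**Keywords** Nonparametric regression · Multiplicative structure · Degenerate design · Minimax lower bounds · Reverse hypercontractivity.

**Mathematics Subject Classification** 62G08, 62C20, 60E15.

## 1 Motivations

We observe $n$ independent and identically distributed triples $(Y_i,U_i,V_i)$ with

$$Y_i=h(U_i,V_i)+\xi_i,\qquad h(x,y)=f(x)g(y). \tag{1}$$

The law $\mu$ of $X_i=(U_i,V_i)$, called the design, is an arbitrary probability measure on $[0,1]^2$. The noise $\xi_i$ is centered, independent of $X_i$, and has variance at most $\sigma^2$, where $\sigma>0$. An estimator is judged by its MISE with respect to the Lebesgue measure on the whole square.

Following the marginal integration approach of Linton and Nielsen (1995), Chesneau (2013) constructs a wavelet estimator whose MISE is of order $(\ln n/n)^{2s/(2s+1)}$ when $f$ and $g$ are bounded and have Besov smoothness $s$. Two of his assumptions concern us. His **(H3)** asks that $\mu$ have a known density, bounded above and away from zero. His **(H4)** asks that $|\iint h|\ge\omega>0$.

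Assumption (H3) excludes standard models of dependence, including every Gaussian copula with non-zero correlation. Yet the structure (1) makes it possible to infer values of $h$ in regions without data. We therefore ask which designs preserve the unidimensional rate. For a design with density $q$, and over Hölder classes, the answer is the inequality

$$\int_0^1\Big(\int_B q(x,y)\,dy\Big)^{-2s/(2s+1)}dx\le \frac{K}{|B|}\qquad\text{for all Borel sets } B, \tag{2}$$

together with its transpose. It is necessary for the rate $n^{-2s/(2s+1)}$. It is sufficient, without (H4), for the rate $(\ln n/n)^{2s/(2s+1)}$, and this rate is exactly minimax for one design satisfying (2). Inequality (2) is a reverse hypercontractive inequality in the sense of Borell (1982), restricted to indicator functions. This connection leads to sharp thresholds and to singular examples.

General results on composite functions (Baraud and Birgé 2014; Schmidt-Hieber 2020) cover products, but under an arbitrary design they control the loss in $\mathbb L^2(\mu)$. This loss dominates the MISE only when the density is bounded below. Recent minimax results for additive models with dependent designs also use uniform bounds on the joint density (Ferrere *et al.* 2026). Vanishing densities and covariate shift have been studied for unstructured functions by Gaïffas (2005), Antoniadis *et al.* (2014), Kpotufe and Martinet (2021) and Zamolodtchikov (2026). There the information on $h$ near a point comes only from nearby observations.

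Extrapolation through a product structure is used by Lee *et al.* (2015) for densities whose factors are bounded away from zero, and by Simchowitz *et al.* (2023) for bilinear models. For low rank matrices, Chatterjee (2020) gives a qualitative criterion for stable completion, and Xi *et al.* (2024) give entrywise bounds under non-uniform sampling. To our knowledge, no criterion for the unidimensional rate in (1) was available.

Section 2 defines the function classes and the design constants. Section 3 contains the general lower and upper bounds. Section 4 applies them to three designs. The proofs are in Section 5, and the Appendix states the known results that they use.

## 2 Assumptions and notations

We write $|B|$ for the Lebesgue measure of $B$, $(f\otimes g)(x,y)=f(x)g(y)$, and $\|v\|_t=(\int|v|^t)^{1/t}$ for every $t>0$. We fix $s>0$ and $M>0$, and set

$$\theta=\frac{2s}{2s+1},\qquad p=2+\frac1s=\frac2\theta .$$

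With $\underline s$ the largest integer strictly smaller than $s$, the Hölder norm on $[0,1]$ is

$$\|a\|_{(s)}=\|a\|_\infty+\sup_{x\ne x'}\frac{|a^{(\underline s)}(x)-a^{(\underline s)}(x')|}{|x-x'|^{s-\underline s}}.$$

We consider the classes

$$\mathcal H=\mathcal H(M)=\{f\otimes g:\ \|f\|_{(s)}\|g\|_\infty\le M,\ \|f\|_\infty\|g\|_{(s)}\le M\},$$

$$\mathcal H_\omega=\Big\{h\in\mathcal H:\ \Big|\iint h\Big|\ge\omega\Big\},\qquad 0<\omega\le M.$$

The class $\mathcal H$ consists of the separable functions whose sections $h(\cdot,y)$ and $h(x,\cdot)$ all have Hölder norm at most $M$. Every $h\in\mathcal H_\omega$ can be factorized with

$$\|f\|_2=1,\qquad \|g\|_2\ge\omega,\qquad \|f\|_{(s)}\le M/\omega,\qquad \|g\|_{(s)}\le M. \tag{3}$$

Thus, up to the radii, $\mathcal H_\omega$ is the Hölder version of the class of Chesneau (2013), with (H4) in force.

The minimax risk over a class $\mathcal F$ is

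$$R_n(\mu,\mathcal F)=\inf_{\tilde h}\ \sup\ \mathbb E\|\tilde h-h\|_2^2 .$$

The supremum is over $h\in\mathcal F$ and over the admissible noise laws, and $\tilde h$ may depend on $\mu$. All our lower bounds use Gaussian noise.

For a Borel set $B\subseteq[0,1]$, let $q_B$ and $q^B$ be the densities of the absolutely continuous parts of $\mu(\cdot\times B)$ and $\mu(B\times\cdot)$. If $\mu$ has a density $q$, then $q_B(x)=\int_Bq(x,y)dy$. For $t>0$, set

$$D_t(B)=\max\big(\|1/q_B\|_t,\ \|1/q^B\|_t\big),\qquad K_t(\mu)=\sup_{|B|>0}|B|\,D_t(B)^\theta .$$

By the Jensen inequality, these quantities belong to $[1,\infty]$ and are non-decreasing in $t$. Inequality (2) and its transpose say that $K_\theta(\mu)\le K$.

## 3 MISE results

### 3.1 Lower bound

**Theorem 1** *There is a constant $c>0$, depending only on $(s,M,\sigma)$, such that the following holds for every design $\mu$.*

*(i) Let $B$ be a finite union of intervals of positive length. There is $\omega_B>0$, depending only on $(B,s,M)$, such that, for $0<\omega\le\omega_B$,*

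$$\liminf_{n\to\infty}n^\theta R_n(\mu,\mathcal H_\omega)\ge c\,|B|\,D_\theta(B)^\theta .$$

*(ii) We have*

$$\liminf_{n\to\infty}n^\theta R_n(\mu,\mathcal H)\ge c\,K_\theta(\mu).$$

In particular, no estimator attains the rate $n^{-\theta}$ over $\mathcal H$ when $K_\theta(\mu)=\infty$. We put $\omega_0=\omega_{[1/2,1]}$. Since $D_\theta\ge1$, no design allows a rate faster than $n^{-\theta}$ over $\mathcal H$, or over $\mathcal H_\omega$ with $\omega\le\omega_0$.

### 3.2 The estimator

Dyadic intervals are taken half-open, except that those ending at $1$ are closed. A *dyadic partition* is a finite partition of $[0,1]$ into dyadic intervals. Let $\mathcal S_N$ be the collection of the sets $A\times B$ in which each of $A$ and $B$ is a union of cells of some dyadic partition with at most $N$ cells.

Let $n_S$ be the number of the $X_i$ in $S$, and let $\psi(x)=\max(-1,\min(x,1))$. For a continuous function $k$ on the square, define

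$$T(k)=\sup_{N\ge1}\ \max_{S\in\mathcal S_N,\ n_S>0}\ \frac1N\Big|\sum_{i:X_i\in S}\big(\psi(\lambda Y_i)-\lambda k(X_i)\big)\Big|,\qquad \lambda=\sqrt{N/n_S}.$$

This contrast is finite, and $\sqrt n$-Lipschitz for the uniform norm. Given a class $\mathcal F$, fix a sequence that is dense in $\mathcal F$ for this norm. The estimator $\hat h$ is the first term of the sequence such that

$$T(\hat h)\le\inf_{k\in\mathcal F}T(k)+1. \tag{4}$$

Testing the residuals at all scales is a classical idea; see Nemirovski (2000) and Davies and Kovac (2001). The truncation $\psi$ is used as in Catoni (2012).

### 3.3 Upper bounds

**Theorem 2** *Let $\hat h$ be (4) with $\mathcal F=\mathcal H$. For every design $\mu$, every $h\in\mathcal H$ and every $n\ge2$,*

$$\mathbb E\|\hat h-h\|_2^2\le C\,K_\theta(\mu)\Big(\frac{\ln n}{n}\Big)^\theta .$$

*Moreover, for every $t>\theta$,*

$$\mathbb E\|\hat h-h\|_2^2\le C_t\,K_t(\mu)\,n^{-\theta}.$$

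*The constant $C$ depends only on $(s,M,\sigma)$, and $C_t$ only on $(s,M,\sigma,t)$.*

Under (H4), only the sets $B$ of large measure matter.

**Theorem 3** *Let $\hat h$ be (4) with $\mathcal F=\mathcal H_\omega$. There is $z_0\in(0,1]$, depending only on $(s,M,\omega)$, with the following property. Put $\kappa_t=\sup_{|B|\ge z_0}D_t(B)$. For every design $\mu$, every $h\in\mathcal H_\omega$ and every $n\ge2$,*

$$\mathbb E\|\hat h-h\|_2^2\le C\begin{cases}(\kappa_t/n)^\theta&\text{if }t>\theta,\\[2pt] (\kappa_t\ln n/n)^{(2s+1)/(2s+1+1/t)}&\text{if }0<t\le\theta,\end{cases}$$

*where $C$ depends only on $(s,M,\sigma,\omega,t)$.*

*Remark 1* If $\mu$ has a density $q$, the Jensen inequality gives $\int q_B^{-t}\le|B|^{-1-t}\iint q^{-t}$, and so $K_{2s}(\mu)\le\|1/q\|_{2s}^\theta$. As $2s>\theta$, the single condition $\iint q^{-2s}<\infty$ gives the rate $n^{-\theta}$ over $\mathcal H$. It replaces both (H3) and (H4).

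*Remark 2* The estimator (4) serves to identify the minimax rates. Unlike that of Chesneau (2013), it is not adaptive in $s$, and we do not claim that it can be computed quickly. Our upper bounds are proved for Hölder classes only. We do not claim that the condition of Theorem 3 is necessary for every design.

## 4 Rates of convergence for three designs

All the designs of this section have uniform marginals, so any loss of rate is due to the dependence between $U_1$ and $V_1$. Throughout, $0<\omega\le\omega_0$.

### 4.1 A design for which the logarithm is necessary

**Theorem 4** *Let $d(x,y)=\min(|x-y|,1-|x-y|)$, and let $\mu$ have density proportional to $d(x,y)^{1+1/s}$. Then $K_\theta(\mu)<\infty$ and*

$$R_n(\mu,\mathcal H)\asymp\Big(\frac{\ln n}{n}\Big)^\theta,\qquad R_n(\mu,\mathcal H_\omega)\asymp n^{-\theta}.$$

Hence the logarithm cannot be removed from the first bound of Theorem 2, even if the design is known. It is the cost of locating a bump on the diagonal.

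### 4.2 The Gaussian copula

Let $(G_1,G_2)$ be a Gaussian vector with standard marginals and correlation $\rho\in(-1,1)$, and let $\Phi$ be the standard normal distribution function. Denote by $\mu_\rho$ the law of $(\Phi(G_1),\Phi(G_2))$. Set

$$Q(u)=\frac{(1+|\rho|u)^2}{1-\rho^2},\qquad \gamma=\min_{0\le u\le1}\frac{2s+1+u^2}{2s+1+Q(u)},\qquad \gamma_*=\frac{2s+1}{2s+1/(1-\rho^2)}.$$

**Theorem 5**

*(i) If $\rho^2<1/(4s+1)$, then $R_n(\mu_\rho,\mathcal H)\asymp n^{-\theta}$. Otherwise $R_n(\mu_\rho,\mathcal H)=n^{-\gamma+o(1)}$, where $\gamma=\theta$ at the threshold and $\gamma<\theta$ beyond it.*

*(ii) If $\rho^2<(2s+1)/(4s+1)$, then $R_n(\mu_\rho,\mathcal H_\omega)\asymp n^{-\theta}$. Otherwise $R_n(\mu_\rho,\mathcal H_\omega)=n^{-\gamma_*+o(1)}$, where $\gamma_*=\theta$ at the threshold and $\gamma_*<\theta$ beyond it.*

For Lipschitz functions, the critical values of $|\rho|$ are $\sqrt{1/5}\approx0.45$ and $\sqrt{3/5}\approx0.77$. Between the two thresholds, (H4) changes the minimax exponent. Both exponents tend to zero as $|\rho|\to1$.

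*Remark 3* A Besov ball of smoothness $s$ contains a Hölder ball of any order $s'>s$, and $\gamma_*$ is continuous in $s$. So, for $\rho^2>(2s+1)/(4s+1)$ and $\omega$ small enough, no estimator attains under $\mu_\rho$ the rate of Chesneau (2013, Theorem 2) with $s_1=s_2=s$.

*Remark 4* The functions that force the logarithm in Theorem 4 and the exponent $\gamma$ in Theorem 5(i) have a small amplitude and oscillate in both variables. They belong to $\mathcal H$, but not to a product of two fixed Hölder balls.

### 4.3 A singular design

Let $(\varepsilon_j,\varepsilon_j')_{j\ge1}$ be independent pairs of fair bits with $\mathbb P(\varepsilon_j=\varepsilon_j')=(1+\rho)/2$. Let $\pi_\rho$ be the law of $(\sum_j2^{-j}\varepsilon_j,\sum_j2^{-j}\varepsilon_j')$. For $\rho\neq0$, the strong law of large numbers shows that $\pi_\rho$ is carried by a Lebesgue null set.

**Theorem 6** *If $\rho^2<1/(4s+1)$, then $R_n(\pi_\rho,\mathcal H)\asymp n^{-\theta}$. If $\rho^2<(2s+1)/(4s+1)$, then $R_n(\pi_\rho,\mathcal H_\omega)\asymp n^{-\theta}$.*

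## 5 Proofs

The letters $c$ and $C$ stand for positive constants that may differ between occurrences. They do not depend on $n$, $h$ or the data. In the proofs of Theorems 1–3, they do not depend on $\mu$.

### 5.1 The lower bound

Fix a non-zero $C^\infty$ function $\varphi$ with $0\le\varphi\le1$ and support in $[1/4,3/4]$. Let $\varphi_I$ be its affine copy on an interval $I$. For disjoint intervals $I\subseteq[0,1]$ and $\zeta_I\in\{0,1\}$,

$$\Big\|\sum_I\zeta_I|I|^s\varphi_I\Big\|_{(s)}\le C. \tag{5}$$

**Proof of Theorem 1.** (i) By symmetry, it is enough to treat $q_B$. Let $g=\sum_J\varphi_J$, where $J$ runs over the components of $B$. Then $0\le g\le\mathbf 1_B$ and $\|g\|_2^2\ge c|B|$. Put

$$h_0=\frac{M}{2\|g\|_{(s)}}\,1\otimes g,\qquad \omega_B=\iint h_0 .$$

Fix $\varepsilon>0$ and let $\nu(I)=\mu(I\times B)+\varepsilon|I|$. The maximal dyadic intervals such that $n|I|^{2s}\nu(I)\le1$ form a dyadic partition $\mathcal I_n$. Its mesh is at most $(n\varepsilon)^{-1/(2s+1)}$.

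For $I\in\mathcal I_n$, let $h_I=c_0|I|^s\varphi_I\otimes g$, with $c_0=c_0(s,M,\sigma)$ small. By (5), and because the mesh tends to zero, all the functions $h_0+\sum_I\zeta_Ih_I$ belong to $\mathcal H_{\omega_B}$ for $n$ large. Moreover $n\int h_I^2d\mu\le\sigma^2$. Writing $I_n(x)$ for the cell containing $x$, result (A1) of the Appendix gives

$$R_n(\mu,\mathcal H_\omega)\ge c|B|\int_0^1|I_n(x)|^{2s}dx .$$

The dyadic parent $I^*$ of $I_n(x)$ satisfies $n|I^*|^{2s}\nu(I^*)>1$. By the Lebesgue differentiation theorem, $\nu(I^*)/|I^*|\to q_B(x)+\varepsilon$ for almost every $x$. Hence

$$\liminf_n n^\theta|I_n(x)|^{2s}\ge2^{-2s}(q_B(x)+\varepsilon)^{-\theta}.$$

We apply the Fatou lemma and let $\varepsilon\to0$.

(ii) Let $B$ be a Borel set with $|B|>0$. Choose a compact $B_0\subseteq B$ with $|B_0|\ge|B|/2$, and let $B_j$ be its closed $1/j$-neighbourhood in $[0,1]$. Part (i) applies to each $B_j$. The functions $q_{B_j}$ decrease almost everywhere to $q_{B_0}$, since

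$$\int(q_{B_j}-q_{B_0})\le\mu\big([0,1]\times(B_j\setminus B_0)\big)\to0 .$$

As $q_{B_0}\le q_B$, monotone convergence gives $\liminf_n n^\theta R_n(\mu,\mathcal H)\ge(c/2)|B|\int q_B^{-\theta}$. The same holds for $q^B$. □

### 5.2 Auxiliary results

The first lemma says that the error of $\hat h$ cannot be large on a simple product set that is well charged by $\mu$. The other lemmas are deterministic. They produce such product sets from any difference of two elements of $\mathcal H$.

**Lemma 1** *Let $h\in\mathcal F\subseteq\mathcal H$, let $\hat h$ be (4), and put $\Delta=\hat h-h$. There is a random variable $\tau\ge1/n$, with $\mathbb E\tau\le C/n$, such that for all $N\ge1$, $S\in\mathcal S_N$ and $\varepsilon>0$,*

$$\Delta\ge\varepsilon\text{ on }S\quad\text{or}\quad\Delta\le-\varepsilon\text{ on }S\qquad\Longrightarrow\qquad\varepsilon^2\mu(S)\le\tau N. \tag{6}$$

**Proof.** Dyadic partitions with $k$ cells are binary trees with $k$ leaves, so there are at most $4^{k-1}$ of them. Hence $\#\mathcal S_N\le64^N\le e^{5N}$.

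Let $v=M^2+\sigma^2$. Since $\psi$ is odd and $e^{\psi(x)}\le1+x+x^2$ on $\mathbb R$,

$$\mathbb E\big(e^{\pm(\psi(\lambda Y_i)-\lambda h(X_i))}\mid X_1,\dots,X_n\big)\le e^{\lambda^2v}.$$

As $\lambda^2n_S=N$, the Markov inequality and a union bound give $\mathbb P(T(h)>v+6+z)\le2e^{-z}$ for $z\ge0$. Similarly $\mathbb Ee^{-n_S}\le e^{-n\mu(S)/2}$, so the variable

$$T'=\sup_N\max_{S\in\mathcal S_N}N^{-1}\big(n\mu(S)/2-n_S\big)_+$$

satisfies $\mathbb P(T'>6+z)\le e^{-z}$.

Suppose that $S\neq\emptyset$ satisfies the hypothesis of (6). Then $\varepsilon\le2M$. If $n_S>0$, then

$$\lambda\varepsilon n_S\le N(T(\hat h)+T(h))\le N(2T(h)+1).$$

So $\varepsilon^2n_S\le N(2T(h)+1)^2$ in all cases. Since $n\mu(S)\le2n_S+2NT'$, we may take $n\tau=2(2T(h)+1)^2+8M^2T'$. □

**Lemma 2** *Let $I$ be an interval and $H=\sup_I|a|$. If $8\|a\|_{(s)}|I|^s\le\eta\le H$, then*

$$|a(x)-a(x')|\le\frac\eta4+CH\frac{|x-x'|}{|I|},\qquad x,x'\in I.$$

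*In particular, $|a|\ge H/2$ on a subinterval of $I$ of length $c|I|$.*

**Proof.** A Taylor polynomial $P$ of degree $\underline s$ satisfies $|a-P|\le\eta/8$ on $I$. Then $|P|\le2H$ on $I$, and the Markov inequality for polynomials gives $|P'|\le CH/|I|$ on $I$. □

Put $\ell(x)=\ln(e+x)$. Define $N(a,\eta)=0$ if $\|a\|_\infty\le\eta$. Otherwise, let $N(a,\eta)$ be the least number of cells of a dyadic partition such that $a$ oscillates by at most $2\eta$ on each cell. This number is non-increasing in $\eta$.

**Lemma 3** *If $\|a\|_2\le C$, then, for every $\eta_0>0$,*

$$\sum_{\eta\in\eta_02^{\mathbb Z}}\frac{\eta^pN(a,\eta)}{\ell(\eta)}\le C\|a\|_{(s)}^{1/s},\qquad\text{and}\qquad\|a\|_\infty^p\le C\|a\|_{(s)}^{1/s}.$$

**Proof.** Let $\Lambda=\|a\|_{(s)}$ and $\eta<\|a\|_\infty$. Let $w$ be the largest power of $1/2$ with $8\Lambda w^s\le\eta$, so that $1/w\le C(\Lambda/\eta)^{1/s}$. Call a dyadic interval $I$ of length $w$ *active* if $H_I=\sup_I|a|>\eta$. Put

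$$v_\eta=w\sum_{I\text{ active}}H_I/\eta\ \ge w.$$

By Lemma 2, $v_\eta\le C\eta^{-1}\int|a|\mathbf 1_{\{|a|\ge\eta/2\}}$. Summing a geometric series gives

$$\sum_\eta\eta^2v_\eta\le C\|a\|_2^2\le C. \tag{7}$$

For $\eta=\|a\|_\infty/2$ we obtain $\eta^2w\le C$, which is the second claim.

Now bisect every dyadic interval that strictly contains an active one. Then cut each active $I$ into at most $CH_I/\eta$ equal dyadic pieces, on which the oscillation is at most $2\eta$ by Lemma 2. On the other cells, $|a|\le\eta$.

There are at most $v_\eta/w$ active intervals. So, for each $j\ge1$, at most $\min(v_\eta,2^{-j})/w$ intervals of length $2^jw$ are bisected. Therefore

$$N(a,\eta)\le Cw^{-1}v_\eta\,\ell(1/v_\eta).$$

The function $v\mapsto v\ell(1/v)$ is increasing. Comparing $v_\eta$ with $(1+\eta)^{-3}$ gives

$$v_\eta\ell(1/v_\eta)\le3\big(v_\eta+(1+\eta)^{-3}\big)\ell(\eta).$$

The first claim follows from (7) and from $\sum_\eta\eta^2(1+\eta)^{-3}\le C$. □

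The next lemma splits a difference into products that keep its smoothness and do not cancel in $\mathbb L^2$.

**Lemma 4** *Let $h_1,h_2\in\mathcal H$ and $\delta=\|h_1-h_2\|_2>0$. Then $h_1-h_2=\delta\sum_la_l\otimes b_l$, with at most three terms, all non-zero, such that*

$$\|a_l\|_2\le C,\qquad\|b_l\|_2\le C,\qquad\delta\,a_l\otimes b_l\in\mathcal H(CM).$$

**Proof.** Write $h_i=f_i\otimes g_i$ with $\|f_i\|_2=1$ and $r=\int f_1f_2\ge0$. We have

$$\delta^2=\frac{1+r}2\|g_1-g_2\|_2^2+\frac{1-r}2\|g_1+g_2\|_2^2,\qquad\|f_1-f_2\|_2^2=2(1-r).$$

It follows that

$$\|g_1-g_2\|_2^2\le2\delta^2,\qquad\|f_1-f_2\|_2^2\big(\|g_1\|_2^2+\|g_2\|_2^2\big)\le2\delta^2. \tag{8}$$

We claim that there is $f_0$ with $\|f_0\|_2\le1$ such that, for both $i=1$ and $i=2$,

$$\|f_0\|_\infty\le C\|f_i\|_\infty,\qquad\|f_0\|_{(s)}\le C\|f_i\|_{(s)},\qquad\|f_0-f_i\|_2\le C\|f_1-f_2\|_2. \tag{9}$$

Given $f_0$, write

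$$h_1-h_2=(f_1-f_0)\otimes g_1+f_0\otimes(g_1-g_2)+(f_0-f_2)\otimes g_2 .$$

By (8) and (9), each term lies in $\mathcal H(CM)$ and has $\mathbb L^2$ norm at most $C\delta$. Dropping the zero terms and normalizing the others proves the lemma.

To prove the claim, assume that $\Lambda=\|f_1\|_{(s)}\le\|f_2\|_{(s)}$, and let $F=\|f_2\|_\infty$. If $\|f_1\|_\infty\le F$, take $f_0=f_1$. Otherwise $\Lambda>F$, and we set

$$m=\lceil(\Lambda/F)^{1/s}\rceil,\qquad\eta=2^{s+3}F,\qquad I_k=\Big[\frac{k-1}m,\frac{k+1}m\Big]\cap[0,1],\quad0\le k\le m.$$

Let $\chi\ge0$ be a fixed $C^\infty$ function supported in $[-1,1]$ whose integer translates sum to one. Call $k$ *good* if $\sup_{I_k}|f_1|\le\eta$, and define

$$f_0(x)=f_1(x)\sum_{k\text{ good}}\chi(mx-k).$$

Clearly $|f_0|\le\min(|f_1|,\eta)$.

Let $k$ be good. On the rescaled interval $mI_k-k$, the function $u\mapsto f_1((u+k)/m)$ is bounded by $\eta$ and has Hölder seminorm at most $\Lambda m^{-s}\le F$. Its derivatives up to order $\underline s$ are therefore $O(F)$, and so is the Hölder norm of its product with $\chi$. Scaling back, and using the bounded overlap of the supports, we get $\|f_0\|_{(s)}\le CFm^s\le C\Lambda$.

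If $k$ is not good, Lemma 2 applies to $f_1$ on $I_k$, with $H>8F$. Hence $|f_1-f_2|\ge H/4$ on a subinterval of length $c|I_k|$, and $\int_{I_k}f_1^2\le C\int_{I_k}(f_1-f_2)^2$. Summing over these $k$ gives $\|f_0-f_1\|_2\le C\|f_1-f_2\|_2$. This proves (9). □

The proof of the next lemma starts from a known principle: a kernel of bounded rank has constant sign on a large product set. See Alon *et al.* (2005), and the block approximations of Chatterjee (2020). We also need to count the cells that describe this set at each amplitude.

**Lemma 5** *Let $\Delta$ satisfy (6), with $\|\Delta\|_\infty\le2M$ and $\delta=\|\Delta\|_2>0$. Suppose that $\Delta=\delta\sum_la_l\otimes b_l$, with at most three non-zero terms whose factors are continuous and have $\mathbb L^2$ norms at most $C$. Let $|a|$ and $|b|$ be the Euclidean norms of $a=(a_l)$ and $b=(b_l)$.*

*There are a constant $c_1\in(0,1)$, finite sets $\mathcal A,\mathcal B\subset2^{\mathbb Z}$, and non-empty Borel sets $A_\alpha\subseteq\{\alpha\le|a|<2\alpha\}$ and $B_\beta\subseteq\{\beta\le|b|<2\beta\}$, for $\alpha\in\mathcal A$ and $\beta\in\mathcal B$, with the following properties.*

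*(i) Both $\sum_\alpha\alpha^2|A_\alpha|$ and $\sum_\beta\beta^2|B_\beta|$ belong to $[c,C]$.*

*(ii) We have $c\le\alpha,\beta\le C/\delta$, and $|\Delta|\ge c\delta\alpha\beta$ on $A_\alpha\times B_\beta$.*

*(iii) Put*

$$\eta_l=c_1\alpha\max\Big(1,\frac\beta{\|b_l\|_\infty}\Big),\qquad\eta_l'=c_1\beta\max\Big(1,\frac\alpha{\|a_l\|_\infty}\Big).$$

*The numbers $N_{\alpha\beta}=\sum_lN(a_l,\eta_l)$ and $N'_{\alpha\beta}=\sum_lN(b_l,\eta'_l)$ are at least $1$, and*

$$(\delta\alpha\beta)^2\mu(A_\alpha\times B_\beta)\le C\tau\max(N_{\alpha\beta},N'_{\alpha\beta}). \tag{10}$$

**Proof.** We have $\iint\langle a(x),b(y)\rangle^2dxdy=1$. Choose a constant $\varepsilon\in(0,1)$ such that $16\varepsilon^2\int|a|^2\int|b|^2\le1/2$. Partition the unit sphere into at most $C$ Borel pieces of diameter at most $\varepsilon$. Classify the points $(x,y)$ by the pieces that contain $a(x)/|a(x)|$ and $b(y)/|b(y)|$.

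The pairs of pieces on which the inner product never exceeds $4\varepsilon$ in modulus contribute at most $1/2$ to the integral. So some other pair contributes at least $c$. The inner product varies by at most $2\varepsilon$ on this pair. After changing the signs of $\Delta$ and $a$ if necessary, we obtain Borel sets $A$ and $B$ such that

$$\langle a(x),b(y)\rangle\ge2\varepsilon|a(x)||b(y)|\ \text{ on }A\times B,\qquad\int_A|a|^2\ge c,\qquad\int_B|b|^2\ge c. \tag{11}$$

Remove from $A$ and $B$ the points where $|a|$ or $|b|$ is below a small constant; this preserves (11). Let $A_\alpha$ and $B_\beta$ be the non-empty dyadic level sets of $|a|$ in $A$ and of $|b|$ in $B$. Properties (i) and (ii) follow, the bound $C/\delta$ coming from $|\Delta|\le2M$.

For (iii), take $c_1=\varepsilon/36$ and note that

$$\eta_l\min(\beta,\|b_l\|_\infty)=\eta_l'\min(\alpha,\|a_l\|_\infty)=c_1\alpha\beta. \tag{12}$$

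If $N_{\alpha\beta}=0$, then $\|a_l\|_\infty\le\eta_l$ for all $l$. By (12), $|\langle a,b\rangle|\le6c_1\alpha\beta$ on $A_\alpha\times B_\beta$, which contradicts (11). So $N_{\alpha\beta}\ge1$, and likewise $N'_{\alpha\beta}\ge1$.

By taking a common refinement, we get a dyadic partition with at most $N_{\alpha\beta}$ cells, on each of which every $a_l$ oscillates by at most $2\eta_l$. Let $\tilde A$ be the union of the cells that meet $A_\alpha$. Define $\tilde B$ in the same way.

Given $(x',y')\in\tilde A\times\tilde B$, pick $(x,y)\in A_\alpha\times B_\beta$ in the same pair of cells. The increments $u=a_l(x')-a_l(x)$ and $v=b_l(y')-b_l(y)$ satisfy

$$|u|\le2\min(\eta_l,\|a_l\|_\infty),\qquad|v|\le2\min(\eta_l',\|b_l\|_\infty).$$

By (12), $|u\,b_l(y)|$ and $|a_l(x)v|$ are at most $4c_1\alpha\beta$. The same bound holds for $|uv|$. Indeed, it follows from (12) if $\|b_l\|_\infty\le\beta$ or $\|a_l\|_\infty\le\alpha$, and otherwise $\eta_l\eta_l'=c_1^2\alpha\beta$.

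Summing over $l$ gives $\Delta\ge\delta(2\varepsilon-36c_1)\alpha\beta=\varepsilon\delta\alpha\beta$ on $\tilde A\times\tilde B$. Applying (6) to this set proves (10). □

We will also use the following form of the Hölder inequality. If $u\ge0$ and $D_t(B)<\infty$, then

$$\Big(\int u^2\Big)^{1+1/t}\le D_t(B)\int u^{2+2/t}q_B\le D_t(B)\int_{[0,1]\times B}u(x)^{2+2/t}\,d\mu(x,y). \tag{13}$$

### 5.3 The upper bounds

Let $\Delta=\hat h-h$ and $\delta=\|\Delta\|_2$. We bound $\delta^2$ by a multiple of a power of $\tau$ with exponent less than one. The Jensen inequality and Lemma 1 then give the bound in expectation. The event $\{\delta<1/n\}$ contributes at most $n^{-2}$, so we assume $\delta\ge1/n$. In Lemma 5, the sets $\mathcal A$ and $\mathcal B$ then have at most $C\ln n$ elements, and $\ell(\alpha),\ell(\beta)\le C\ln n$.

**Proof of Theorem 2.** Apply Lemma 5 to the decomposition of Lemma 4. Fix $\beta\in\mathcal B$, and put $x_l=\beta/\|b_l\|_\infty$ and $\zeta_l=\max(1,x_l)$. Then $\eta_l=c_1\zeta_l\alpha$, and $\ell(\eta_l)\le\zeta_l\ell(\alpha)$ by concavity. Lemma 4 gives $\|a_l\|_{(s)}\le Cx_l/(\delta\beta)$. So Lemma 3 yields

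$$\sum_{\alpha}\frac{\alpha^pN_{\alpha\beta}}{\ell(\alpha)}\le C\sum_l\zeta_l^{1-p}\|a_l\|_{(s)}^{1/s}\le C(\delta\beta)^{-1/s}\,\Gamma_\beta,\qquad\Gamma_\beta=\sum_l\min\big(x_l^{1/s},x_l^{-1}\big). \tag{14}$$

Since $\beta$ runs over powers of two,

$$\Gamma_\beta\le3,\qquad\sum_\beta\Gamma_\beta^\theta\le C. \tag{15}$$

The transposed bounds hold for $N'_{\alpha\beta}$.

Give the pair $(\alpha,\beta)$ the weight $\alpha^2|A_\alpha|\,\beta^2|B_\beta|$. By symmetry, we may assume that the pairs with $N_{\alpha\beta}\ge N'_{\alpha\beta}$ carry at least half of the total weight. Put

$$u_\beta=\sum_{\alpha:\ N_{\alpha\beta}\ge N'_{\alpha\beta}}\alpha\mathbf 1_{A_\alpha},\qquad W_\beta=\int u_\beta^2,\qquad e_\beta=\beta^2|B_\beta| .$$

By Lemma 5(i), $W_\beta\le C$, $\sum e_\beta\le C$ and $\sum e_\beta W_\beta\ge c$. The Cauchy–Schwarz inequality gives

$$\sum_\beta e_\beta W_\beta^2\ge c. \tag{16}$$

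Let $t\ge\theta$ be such that $K_t(\mu)<\infty$. Set $L=\ln n$ if $t=\theta$, and $L=1$ if $t>\theta$. As $p=2/\theta$ and $\alpha\ge c$, we have in both cases

$$\alpha^{2/t}\le CL\,\alpha^p/\ell(\alpha),\qquad\alpha\in\mathcal A. \tag{17}$$

If $|B_\beta|>0$, then (13), (10), (17) and (14) give

$$W_\beta^{1+1/t}\le CD_t(B_\beta)\frac{\tau}{(\delta\beta)^2}\sum_\alpha\alpha^{2/t}N_{\alpha\beta}\le CD_t(B_\beta)\,L\tau\,(\delta\beta)^{-p}\,\Gamma_\beta .$$

Raise this to the power $\theta$ and multiply by $e_\beta$. Since $p\theta=2$, $\theta(1+1/t)\le2$ and $W_\beta\le C$, we obtain

$$e_\beta W_\beta^2\le CK_t(\mu)(L\tau)^\theta\delta^{-2}\Gamma_\beta^\theta .$$

This is trivial if $|B_\beta|=0$. Summing over $\beta$, and using (15) and (16), gives $\delta^2\le CK_t(\mu)(L\tau)^\theta$. □

**Proof of Theorem 3.** Factorize $\hat h=f_1\otimes g_1$ and $h=f_2\otimes g_2$ as in (3), with $\int f_1f_2\ge0$. Then $\Delta=\delta(a_1\otimes b_1+a_2\otimes b_2)$, where

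$$a_1=\frac{f_1-f_2}\delta,\qquad b_1=g_1,\qquad a_2=f_2,\qquad b_2=\frac{g_1-g_2}\delta .$$

By (3) and (8), these four functions have $\mathbb L^2$ norms at most $C$ and Hölder norms at most $C/\delta$. Moreover $\|a_2\|_{(s)},\|b_1\|_{(s)}\le C$. These properties are symmetric in the two variables, and we use no others. Apply Lemma 5, after dropping a term if it vanishes. By Lemma 3, all the levels are at most $C\delta^{-1/(2s+1)}$.

Since $|\langle a,b\rangle|\le C(|a|+|b|)$, Lemma 5(ii) gives $\alpha\beta\le C(\alpha+\beta)$ for all $\alpha$ and $\beta$. So one of $\max\mathcal A$ and $\max\mathcal B$ is at most $C$, say the second. By Lemma 5(i), there is $\beta\in[c,C]$ with $|B_\beta|\ge z_0$, where $z_0>0$ depends only on $(s,M,\omega)$.

For this $\beta$, the thresholds $\eta_1,\eta_2,\eta_2'$ are at least $c\alpha$. Also $\eta_1'\ge c$, so $N(b_1,\eta_1')\le C\le CN_{\alpha\beta}$. Lemma 3 therefore gives

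$$\sum_\alpha\frac{\alpha^p\max(N_{\alpha\beta},N'_{\alpha\beta})}{\ell(\alpha)}\le C\delta^{-1/s}.$$

Inequality (17) holds with $L=1$ if $t>\theta$, and with $L=\delta^{-(2/t-p)/(2s+1)}\ln n$ if $t\le\theta$. We may assume $\kappa_t<\infty$. Applying (13) to $u=\sum_\alpha\alpha\mathbf 1_{A_\alpha}$, and then (10), we get

$$c\le\kappa_tL\tau\delta^{-p}.$$

For $t>\theta$, this is $\delta^2\le C(\kappa_t\tau)^\theta$. For $t\le\theta$, it is $\delta^{2(2s+1+1/t)/(2s+1)}\le C\kappa_t\tau\ln n$. □

### 5.4 The three designs

All the lower bounds of order $n^{-\theta}$ follow from Theorem 1.

**Proof of Theorem 4.** The density is symmetric and proportional to $d^{\,p-1}$. Let $|B|=z>0$. For every $x$, at least half of $B$ lies at $d$-distance at least $z/4$ from $x$. Hence $q_B(x)\ge cz^p$. So $\kappa_t<\infty$ for all $t$, and Theorem 3 settles the case of $\mathcal H_\omega$.

The same observation gives $q_B(x)\ge c\int_B(d(x,y)+z)^{p-1}dy$. By the Jensen inequality and the identity $(p-1)\theta=2-\theta$,

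$$\int q_B^{-\theta}\le Cz^{-\theta}\,\frac1z\int_B\int_0^1(d(x,y)+z)^{\theta-2}dx\,dy\le Cz^{-\theta}z^{\theta-1}=\frac Cz .$$

So $K_\theta(\mu)<\infty$, and Theorem 2 gives the upper bound over $\mathcal H$.

For the lower bound, let $m=\lceil(n/\ln n)^{1/((s+1)p)}\rceil$. Cut $[0,1]$ into $m$ equal intervals $I_k$, and put $h_k=c_0m^{-s}\varphi_{I_k}\otimes\varphi_{I_k}$. These functions belong to $\mathcal H$ for $c_0$ small, and have disjoint supports. Since $2s+2+(p-1)=(s+1)p$,

$$n\int h_k^2d\mu\le Cc_0^2\,nm^{-(s+1)p}\le Cc_0^2\ln n .$$

This is at most $\sigma^2(\ln m)/5$ for $c_0$ small and $n$ large. By (A2), $R_n(\mu,\mathcal H)\ge cm^{-2s-2}\ge c(\ln n/n)^\theta$. □

**Proof of Theorems 5 and 6.** The reflection $y\mapsto1-y$ preserves the classes, so we assume $\rho\ge0$.

*Below the thresholds.* For both designs, (A3) gives

$$D_t(B)\le|B|^{-1/r}\qquad\text{whenever }t>0,\quad0<r<1,\quad\rho^2(1+t)\le1-r. \tag{18}$$

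If $\rho^2<1/(4s+1)=(1-\theta)/(1+\theta)$, we can take $r=\theta$ and some $t>\theta$. Then $K_t\le1$, and Theorem 2 applies. If $\rho^2<(2s+1)/(4s+1)=1/(1+\theta)$, we can take some $t>\theta$ and a small $r$. Then $\kappa_t<\infty$, and Theorem 3 applies. This proves Theorem 6 and the first assertion of each part of Theorem 5.

From now on $\mu=\mu_\rho$ with $\rho>0$. For $x,y\ge0$, the Chernoff bound gives

$$\mathbb P(G_1\le-x,\ G_2\ge y)\le\exp\Big(-\frac{x^2+2\rho xy+y^2}{2(1-\rho^2)}\Big). \tag{19}$$

We also recall that $\Phi^{-1}(z)\sim-\sqrt{2\ln(1/z)}$ as $z\to0$.

*The class $\mathcal H_\omega$ for $\rho^2\ge1/(1+\theta)$.* The comparison of $\gamma_*$ with $\theta$ is a direct computation. By (18), $\kappa_t<\infty$ for every $t<(1-\rho^2)/\rho^2$. Letting $t$ increase to this value in Theorem 3 gives the upper bound $n^{-\gamma_*+o(1)}$.

For the lower bound, take $h_0$ and $g$ from the proof of Theorem 1 with $B=[1/2,1]$. Let $h_1=c_0m^{-s}\varphi_{[0,1/m]}\otimes g$, so that $h_0$ and $h_0+h_1$ belong to $\mathcal H_\omega$ for $m$ large. By (19) with $y=0$,

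$$\int h_1^2d\mu\le m^{-2s-1/(1-\rho^2)+o(1)}.$$

Thus (A1) applies with some $m=n^{1/(2s+1/(1-\rho^2))+o(1)}$. It gives the lower bound $cm^{-2s-1}=n^{-\gamma_*+o(1)}$.

*The class $\mathcal H$ for $\rho^2\ge1/(4s+1)$.* The ratio defining $\gamma$ is at most $\theta$ exactly when $1+u^2\le\theta Q(u)$, and likewise with strict inequalities. The maximum of $Q(u)/(1+u^2)$ is $(1+\rho^2)/(1-\rho^2)$, attained at $u=\rho$. Hence $\gamma=\theta$ at the threshold and $\gamma<\theta$ beyond it.

For the lower bound, fix $u\in(0,1]$. Let $I=[0,m^{-u^2}]$ and $J=[1-1/m,1]$. Since $(u^2+2\rho u+1)/(1-\rho^2)=u^2+Q(u)$, inequality (19) gives

$$\mu(I\times J)\le m^{-u^2-Q(u)+o(1)}.$$

The interval $I$ contains $\lfloor m^{1-u^2}\rfloor$ disjoint intervals $I_k$ of length $1/m$. At least half of them satisfy $\mu(I_k\times J)\le m^{-1-Q(u)+o(1)}$. For those, put $h_k=c_0m^{-s}\varphi_{I_k}\otimes\varphi_J$. By (5), all the sums $\sum_k\zeta_kh_k$ belong to $\mathcal H$. So (A1) applies with $h_0=0$ and some $m=n^{1/(2s+1+Q(u))+o(1)}$, and gives the lower bound $cm^{-(2s+1+u^2)}$. Optimizing over $u$ gives $n^{-\gamma+o(1)}$.

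For the upper bound, we need a two-set inequality, which we derive as in Mossel *et al.* (2006). Let $|B|=z>0$ and $|A|=z^{u^2}$, with $u\in[0,1]$. Apply (13) to $\mathbf 1_A$, and (18) with $r=1-\rho^2(1+t)$. This gives $\mu(A\times B)\ge|A|z^{u^2/t+1/r}$. The infimum of the exponent over $0<t<(1-\rho^2)/\rho^2$ is $Q(u)$. Therefore

$$\mu(A\times B)\ge|A|\,z^{Q(u)}. \tag{20}$$

Return to the proof of Theorem 2, with $\delta\ge1/n$. Write $\lesssim$ for an inequality up to a factor $C(\ln n)^C$. Choose $\alpha$ and $\beta$ such that $\alpha^2|A_\alpha|$ and $\beta^2|B_\beta|$ are both at least $c/\ln n$, and put $\varepsilon=\delta\alpha\beta$. By (14) and its transpose,

$$1\le N_{\alpha\beta}\lesssim|A_\alpha|\varepsilon^{-1/s},\qquad1\le N'_{\alpha\beta}\lesssim|B_\beta|\varepsilon^{-1/s}.$$

By symmetry, assume that $|B_\beta|=z$ and $|A_\alpha|=z^{u^2}$ with $u\in[0,1]$. Put $w=\varepsilon^{1/s}/z$, so that $w\lesssim1$. By (10) and (20),

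$$w^{2s+1}z^{2s+1+Q(u)}=\varepsilon^pz^{Q(u)}\lesssim\tau .$$

Finally, the definition of $\gamma$ and the inequality $\gamma\le\theta$ give

$$\delta^2\lesssim\varepsilon^2|A_\alpha||B_\beta|=w^{2s}z^{2s+1+u^2}\le w^{2s-(2s+1)\gamma}\big(w^{2s+1}z^{2s+1+Q(u)}\big)^\gamma\lesssim\tau^\gamma .$$

Taking expectations completes the proof. □

## Appendix

The first two results are the Assouad and Fano bounds for (1) with $\mathcal N(0,\sigma^2)$ noise. In that case, the Kullback divergence between the laws of the sample under $h$ and $k$ is $n\int(h-k)^2d\mu/(2\sigma^2)$. See Tsybakov (2009, Section 2.7.2 and Theorem 2.5).

**(A1)** *Let $h_1,\dots,h_m$ have disjoint supports and satisfy $n\int h_k^2d\mu\le\sigma^2$. If $h_0+\sum_k\zeta_kh_k\in\mathcal F$ for all $\zeta\in\{0,1\}^m$, then $R_n(\mu,\mathcal F)\ge\frac18\sum_k\|h_k\|_2^2$.*

Indeed, neighbouring hypotheses are at total variation distance at most $1/2$. One applies the two-point bound on each support, under the uniform prior on $\zeta$.

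**(A2)** *Let $m\ge2$, and suppose that $\mathcal F$ contains $0$ and functions $h_1,\dots,h_m$ with disjoint supports and equal $\mathbb L^2$ norms. If $n\int h_k^2d\mu\le\sigma^2(\ln m)/5$ for all $k$, then $R_n(\mu,\mathcal F)\ge c\|h_1\|_2^2$, where $c>0$ is absolute.*

The third result is the reverse hypercontractive inequality of Borell (1982). See also Mossel *et al.* (2013).

**(A3)** *Let $(U,V)$ have law $\mu_\rho$ or $\pi_\rho$, with $0\le\rho<1$. Let $t>0$ and $0<r<1$ satisfy $\rho^2\le(1-r)/(1+t)$. For every bounded Borel function $\phi\ge0$,*

$$\Big(\mathbb E\big[\mathbb E(\phi(V)\mid U)^{-t}\big]\Big)^{-1/t}\ge\big(\mathbb E\,\phi(V)^r\big)^{1/r}.$$

Borell's theorem covers Gaussian variables and finitely many bits. For $\pi_\rho$, apply it to the conditional expectation of $\phi+\varepsilon$ given the first $k$ bits, then let $k\to\infty$ and $\varepsilon\to0$. Both designs are symmetric with uniform marginals, so $q_B(U)=q^B(U)=\mathbb E(\mathbf 1_B(V)\mid U)$. Taking $\phi=\mathbf 1_B$ gives (18).
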